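# Beyond the Last Generation: Minimax Forecasting of Mixed Poisson Galton–Watson Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information cascades pass from one generation of users to the next, and a dataset records only the first few generations. *How well can the rest be forecast?* We answer this question for $n$ independent cascades. Each draws a reproduction number $R$ from an unknown distribution on $[0,W]$ and then grows as a Galton–Watson process with Poisson($R$) offspring. From generations $0,\dots,t$ we forecast the distribution function of the final size, in supremum norm, and the fraction of cascades that never die. We determine the minimax error of both forecasts up to absolute constants, for all $n$, all $t\ge1$ and all $2\le W\le\infty$. For fixed $t$ and fixed finite $W$ it is of order $\log^{(t+1)}n/\log n$, so each recorded generation adds one logarithm to the numerator. This stops after $t_*=\log^*n+O(1)$ generations. From then on the error is of order $n^{-1/2}+1/((t-t_*+1)\log n)$, whatever $W$ is. In contrast, the survival probability has no unbiased forecast of finite variance even one generation ahead.

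**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics, Stochastic processes

**General Terms:** Algorithms; Theory

**Keywords:** Cascade Forecast; Branching Processes; Minimax Rates

## 1. INTRODUCTION

A forecaster of cascades must say something about a part of the process that nobody has seen. Ribeiro, Hoang and Singh [17] argue that models are of little help with this. For a mixture of Poisson processes recorded up to time $T$, they show that unbiased forecasts of the average cascade size break down beyond time $2T$ when sizes are heavy-tailed. They also point out a paradox: as the network grows, these forecasts get worse.

In a Poisson process, however, infections do not cause further infections. The same paper has a second test case in which they do, the Galton–Watson process, and gives no accuracy bounds for it. Two things change in that case. The data stop at a generation, and the amount we learn about a cascade depends on how far it has spread. This leads to our question: *if cascades really spread, each with its own hidden strength, what is one more recorded generation worth?*

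### Contributions

We solve this problem for Poisson offspring with an arbitrary mixing distribution on $[0,W]$, where $W\ge2$. Write $\log^{(j)}$ for the $j$-fold iterated logarithm, and $\log^*n$ for the number of logarithms needed to bring $n$ down to at most one. Theorem 4.1 gives the minimax error uniformly in $(n,t,W)$. Its special cases, as $n\to\infty$, include the following.

| Recorded generations | Fixed $W<\infty$ | $W=\infty$ |
|---|---|---|
| $t=1$ | $\log\log n/\log n$ | $1/\sqrt{\log n}$ |
| $t=2$ | $\log\log\log n/\log n$ | $\sqrt{\log\log n}/\log n$ |
| any fixed $t$ | $\log^{(t+1)}n/\log n$ | $\sqrt{\log^{(t)}n}/\log n$ |
| $2\log^*n\le t\le\sqrt n/\log n$ | $1/(t\log n)$ | $1/(t\log n)$ |

The first row concerns ordinary Poisson mixtures, where these rates are familiar. The other rows are, as far as we know, new.

Compare the last row with reading the answer off the data. If every cascade has $R=1$, none survives forever, yet a fraction at least $1/(t+1)$ is expected to be alive at generation $t$. The optimal forecast gains a factor $\log n$ over this. In that range it needs only the sizes of the cascades that have already died.

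We also show that the doubling horizon of [17] has no counterpart here. An unbiased forecast of survival with finite variance cannot reach even generation $t+1$ (Theorem 4.2).

### Outline

Section 2 sets up the problem and Section 3 describes the forecaster. Section 4 proves that it is optimal and treats unbiased forecasts. Section 5 derives rates and forecast horizons from the main theorem. Section 6 reviews earlier work and Section 7 concludes.

## 2. DEFINITIONS

The letters $c,C,C_0,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. We write $\asymp$ for equality up to such constants.

**DEFINITION 2.1.** *[Cascade Process] Let $G$ be a distribution on $[0,W]$, or on $[0,\infty)$ if $W=\infty$. A cascade draws $R\sim G$ and starts from one seed. Given $R$, every infected node independently infects a Poisson($R$) number of new nodes. Generation $j$ has size $Z_j$, with $Z_0=1$, and the final size is $S=\sum_jZ_j\le\infty$.*

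We write $P_G$ for the law of the cascade and $P_R$ for its law given $R$. Thus $P_1$ is the critical law.

**DEFINITION 2.2.** *[Historical Data] The data are $n$ independent copies $X_1,\dots,X_n$ of $X=(Z_0,\dots,Z_t)$.*

Given the generation sizes, the genealogy does not depend on $R$, so recording it would change nothing.

**DEFINITION 2.3.** *[Forecasting] The targets are $F_G(k)=P_G[S\le k]$, $k\ge1$, and the viral fraction $v(G)=P_G[S=\infty]$. Their minimax errors are*
$$\mathcal E=\inf_{\hat F}\sup_G\Big(E\sup_k|\hat F(k)-F_G(k)|^2\Big)^{1/2},\qquad \mathcal E_v=\inf_{\hat v}\sup_G\big(E|\hat v-v(G)|^2\big)^{1/2}.$$

Since $v(G)=1-\lim_kF_G(k)$, we have $\mathcal E_v\le\mathcal E$. The Kuiper distance used in [17] is within a factor two of the supremum distance.

**DEFINITION 2.4.** *[Rate] Let $\ell_0=n$ and $\ell_{j+1}=\log(1+\ell_j)$. Put $L=\ell_1$, $r=\ell_t$, and*
$$\varepsilon=\frac{\psi_W(r)}{L},\qquad
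\psi_W(r)=\begin{cases}r,& r\le1,\\ \sqrt r,&1\le r\le W,\\ \sqrt W\,\log(er/W),& r\ge W.\end{cases}$$

Note that $\psi_W(r)\le r\le L$. We collect four standard facts.

**Likelihood.** For $x=(z_0,\dots,z_t)$ let $A(x)=z_0+\dots+z_{t-1}$ and $B(x)=z_1+\dots+z_t$. Then
$$P_R(x)=w(x)R^{B(x)}e^{-RA(x)},\qquad w(x)=\prod_{j=1}^t\frac{z_{j-1}^{z_j}}{z_j!}.\tag{1}$$
This formula also defines $P_\zeta(x)$ for complex $\zeta$. Summing over $z_t,z_{t-1},\dots$ in turn gives, for $\xi\ge0$ and real $\eta$,
$$\sum_xw(x)\xi^{B(x)}e^{-\eta A(x)}=M_t,\qquad M_0=1,\quad M_{j+1}=\exp(\xi M_j-\eta).\tag{2}$$

**Two recursions.** Let $p_j=P_1[Z_j>0]$, so that $p_{j+1}=1-e^{-p_j}$. For $x\ge0$ we have $\frac{x}{1+x}\le1-e^{-x}\le\frac{2x}{2+x}\le\log(1+x)$. Hence
$$\frac1{\ell_{j+1}}-\frac1{\ell_j}\le\frac12,\qquad \frac12\le\frac1{p_{j+1}}-\frac1{p_j}\le1,\qquad \frac1{j+1}\le p_j\le\frac2{j+2}.\tag{3}$$

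**Final size.** Let $y(R)=Re^{1-R}\in[0,1]$. The Borel formula reads
$$P_R[S=m]=b_m\pi_m(R),\qquad b_m=\frac{m^{m-1}e^{-m}}{m!}\asymp m^{-3/2},\qquad \pi_m(R)=R^{m-1}e^{m(1-R)}.$$
We have $\sum_mb_m=1$, $0\le\pi_m\le e$ and $\pi_{m+j}=\pi_my^j$.

**Height.** Let $h_t(m)=P_1[Z_t=0\mid S=m]$, abbreviated $h(m)$. Poisson Galton–Watson trees conditioned to have $m$ and $m+1$ vertices can be coupled so that the first is a rooted subtree of the second (Luczak and Winkler [10]; see [11, Theorem 2.1]). Therefore $h_t(m)$ is nonincreasing in $m$.

## 3. ALGORITHM

The forecaster has unbiased estimates of a limited stock of functions of $R$. It approximates every $\pi_m$ by a combination of them.

**Unbiased pieces.** For $t\ge2$, let
$$U_m=\frac{\mathbf 1\{Z_t=0,\ S=m\}}{b_mh(m)}.$$
For integers $a,z\ge1$ let $\kappa(a,z)=P_1[A=a,\ Z_{t-1}=z,\ Z_t=0]$. When this is positive, let
$$V_k=\frac{k!}{\kappa(a,z)\,z^k}\,\mathbf 1\{A=a,\ Z_{t-1}=z,\ Z_t=k\}.$$
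Both are functions of $X$. By (1), $P_R(x)/P_1(x)$ is constant on each of these events, and so
$$E_RU_m=\pi_m(R),\qquad E_RU_m^2=\frac{\pi_m(R)}{b_mh(m)},\qquad E_RV_k=\pi_a(R)R^k.\tag{4}$$

**Polynomials.** Jackson's kernel of degree at most $K$ is an even, nonnegative trigonometric polynomial on $[-\pi,\pi]$. It has integral one and second moment at most $C/K^2$ [3, Chapter 7]. Given $Y:[0,1]\to[0,1]$, convolve $\varphi\mapsto Y(\sin^2(\varphi/2))^j$ with this kernel. The result is $Q_j(\sin^2(\varphi/2))$ for a polynomial $Q_j(x)=\sum_{k\le K}q_{jk}x^k$. In particular $Q_0=1$.

Fix $\delta=10^{-3}$. The absolute constants $\delta_1$ (small) and $n_0$ (large) are chosen in Section 4.1.

---
**Algorithm 1** The forecaster

**Input:** $X_1,\dots,X_n$ and $W$. **Output:** a forecast $\hat F$.

1. If $n<n_0$, return $0$. If $1/8<r<1$, replace $t$ by the largest $t'$ with $\ell_{t'}\ge1$, and update $r$.
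2. *Deep window, $r\le1/8$.* Set $d=\lceil r^{-2}\rceil$, $K=\lfloor\delta_1L\rfloor$ and $Y(x)=x$. For $1\le i\le d$ and $j\ge0$ put
$$g_{i+dj}=b_{i+dj}\sum_kq_{jk}U_{i+dk}.$$
3. *Shallow window, $r\ge1$.* Choose $(a,z)$ to maximize $\kappa=\kappa(a,z)$ subject to $z\ge\delta L/(2r)$. Set
$$\lambda=\log\frac{er}{\min(W,r)},\qquad K=\Big\lfloor\frac{\delta L}{2\lambda}\Big\rfloor,\qquad \Lambda=\min(W,6r),\qquad Y(x)=y(\Lambda x).$$
Put $g_m=b_mU_m$ for $m<a$, and $g_{a+j}=b_{a+j}\sum_kq_{jk}\Lambda^{-k}V_k$ for $j\ge0$.
4. Return $\hat F(k)=\frac1n\sum_{i=1}^n\sum_{m\le k}g_m(X_i)$.
---

When $t=1$, step 3 selects $a=z=1$, so no $U_m$ is used. The constants are chosen for the proof and are not tuned for practice.

## 4. THEORY

**THEOREM 4.1.** *For the cascades of Definition 2.1 and all $n\ge1$, $t\ge1$ and $2\le W\le\infty$,*
$$\mathcal E\asymp\mathcal E_v\asymp n^{-1/2}+\varepsilon .$$
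*Algorithm 1 attains this rate.*

**Roadmap:** Section 4.1 bounds the error of Algorithm 1. Section 4.2 gives the matching lower bound and completes the proof. Section 4.3 deals with unbiased forecasts.

**Intuition:** The iterated logarithm enters through the identity $E_1(1+\ell_t)^{Z_t}=1+n$. It says that the data can afford an exponential tilt of size about $\ell_t$, and no more. The upper bound uses this tilt to find unusually wide cascades in the sample. The lower bound uses it to control the likelihood on a complex disc of radius $c\,\ell_t$.

### 4.1 Accuracy of the Forecaster

#### 4.1.1 Bias and Variance

Let $\Gamma=\sum_m|g_m|$, and define
$$\Delta=\sup_R\sum_m\big|E_Rg_m-b_m\pi_m(R)\big|,\qquad \sigma^2=\sup_RE_R\Gamma^2,$$
with suprema over the allowed values of $R$.

**LEMMA 4.1.** *The error of $\hat F$ is at most $\Delta+4\sigma/\sqrt n$.*

PROOF. The bias of each $\hat F(k)$ is at most $\Delta$. For the fluctuations, draw an index $J_i$ with probabilities $|g_m(X_i)|/\Gamma(X_i)$, and let $\xi_i=\Gamma(X_i)\operatorname{sign}g_{J_i}(X_i)$. If $\Gamma(X_i)=0$, take $J_i=1$ and $\xi_i=0$. Then
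$$\sum_{m\le k}g_m(X_i)=E[\xi_i\mathbf 1\{J_i\le k\}\mid X_i].$$
With independent random signs $s_i$, symmetrization and Jensen's inequality give
$$\Big\|\sup_k|\hat F(k)-E\hat F(k)|\Big\|_2\le\frac2n\Big\|\sup_k\Big|\sum_is_i\xi_i\mathbf 1\{J_i\le k\}\Big|\Big\|_2 .$$
Condition on all $(\xi_i,J_i)$ and sort by $J_i$. The inner sums are now partial sums of a martingale, so Doob's inequality bounds the right side by $4\sigma/\sqrt n$. □

**LEMMA 4.2.** *Suppose that $\tilde Y(\varphi)=Y(\sin^2(\varphi/2))$ is twice continuously differentiable with $|\tilde Y''|\le J$. Then $\sum_k|q_{jk}|\le7^K$ for every $j$, and*
$$\sum_{j\ge1}j^{-3/2}\sup_{[0,1]}|Q_j-Y^j|\le C\sqrt J/K .$$

PROOF. The function $1-\tilde Y$ is nonnegative on the real line, so $\tilde Y'^2\le2J(1-\tilde Y)$. Also $(j-1)\tilde Y^{j-2}(1-\tilde Y)\le1$ for $j\ge2$. Hence $|(\tilde Y^j)''|\le3jJ$. By the properties of the kernel, on $[0,1]$ we have $0\le Q_j\le1$ and $|Q_j-Y^j|\le C\min(1,jJ/K^2)$. Summing over $j$ gives the displayed bound.

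Expand $Q_j(x)=\sum_{k\le K}c_kT_k(1-2x)$ in Chebyshev polynomials. Then $|c_0|\le1$ and $|c_k|\le2$. For $k\ge1$, the absolute values of the coefficients of $T_k(1-2x)$ sum to $T_k(3)\le6^k/2$. Hence $\sum_k|q_{jk}|\le\sum_{k\le K}6^k\le7^K$. □

We may take $J=1/2$ in step 2. In step 3, $\tilde Y$ is the function $x^2e^{1-x^2}$ evaluated at $x=\sqrt\Lambda\sin(\varphi/2)$. That function has bounded first and second derivatives and $\Lambda\ge1$, so we may take $J=C\Lambda$.

#### 4.1.2 Wide Cascades

The estimates $U_m$ and $V_k$ divide by the probabilities of rare events. The next lemma bounds those probabilities from below, uniformly in the depth.

**LEMMA 4.3.** *Let $s\ge0$ and $1\le\mu\le L/\ell_{s+1}$. There is $j\le s$ such that*
$$P_1[\mu/2\le Z_j\le80\mu]\ge\frac{e^{-40\mu\ell_{s+1}}}{80\mu}.$$
*If $\mu\ge s+1$, we can take $j=s$.*

PROOF. Fix $u\ge0$ and define
$$u_0=u,\qquad u_{j+1}=e^{u_j}-1,\qquad D_j=\prod_{i=1}^j(1+u_i),\qquad I_j=\frac1{D_j}\sum_{i<j}D_i .$$
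Then $E_1(1+u)^{Z_j}=1+u_j$, and the first two derivatives of $u_j$ in $u$ are $D_j$ and $D_j^2I_j$.

Let $P^*$ have density $(1+u)^{Z_j}\mathbf 1\{Z_j>0\}/(u_j+p_j)$ with respect to $P_1$. Differentiating the generating function gives
$$\mu_j(u):=E^*Z_j=\frac{(1+u)D_j}{u_j+p_j},\qquad E^*[Z_j(Z_j-1)]=\mu_j(u)^2\,(u_j+p_j)I_j .$$
Since $I_j\le j$, (3) gives $p_jI_j\le2$. We also have $u_jI_j\le2$, by induction from $I_0=0$: as $I_{j+1}=(I_j+1)e^{-u_j}$,
$$u_{j+1}I_{j+1}=(I_j+1)(1-e^{-u_j})\le(I_j+1)\frac{2u_j}{2+u_j}\le2 .$$
Write $\bar\mu=\mu_j(u)\ge1$. We have shown that $E^*Z_j^2\le5\bar\mu^2$. The Paley–Zygmund and Markov inequalities give
$$P^*[\bar\mu/2\le Z_j\le40\bar\mu]\ge\tfrac1{20}-\tfrac1{40}=\tfrac1{40}.$$
Since $u_j+p_j\ge1/\bar\mu$, undoing the tilt yields
$$P_1[\bar\mu/2\le Z_j\le40\bar\mu]\ge\frac{(1+u)^{-40\bar\mu}}{40\bar\mu}.\tag{5}$$

It remains to choose $j$ and $u$. We have $\mu_s(0)=1/p_s$. At $u=\ell_s$ we have $u_i=\ell_{s-i}$, and so, using $1+\ell_i\ge\ell_i/\ell_{i+1}$,
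$$\mu_s(\ell_s)=\frac{\prod_{i=0}^s(1+\ell_i)}{n+p_s}\ge\prod_{i=1}^s\frac{\ell_i}{\ell_{i+1}}=\frac L{\ell_{s+1}} .$$
Suppose that $\mu\ge1/p_s$, which holds whenever $\mu\ge s+1$. By continuity, some $u\in[0,\ell_s]$ has $\mu_s(u)=\mu$. Then $1+u\le e^{\ell_{s+1}}$, and (5) gives the claim with $j=s$.

Otherwise, take $u=0$ and the least $j$ with $1/p_j\ge\mu$. Then $j\le s$ and $\mu\le\bar\mu\le2\mu$ by (3), and (5) again gives the claim. □

**LEMMA 4.4.** *If $r\le1/8$ and $N$ is an integer with $1\le N\le L/64$, then $h(dN)\ge e^{-CN}$.*

PROOF. We let a critical cascade grow wide, stay wide, and then die.

Put $\tau=\lfloor1/(2r)\rfloor$, so that $\tau\ge4$ and $\tau\ge1/(4r)$. By (3), $t\ge2/r-2\ge2\tau$. With $s=t-2\tau$, (3) also gives $1/\ell_s\ge1/r-\tau$, so $\ell_{s+1}\le2r$. Apply Lemma 4.3 with $\mu=32N/r$. For some $j\le s$, the size $z=Z_j$ lies in $[\mu/2,80\mu]$ with probability at least $re^{-CN}$.

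Starting from $z$, the generation sizes form a martingale whose variance after $\tau$ steps is $z\tau$. By Kolmogorov's maximal inequality, they stay in $[z/2,3z/2]$ for $\tau$ steps with probability at least $1-4\tau/z\ge1/2$. On this event $S\ge\tau z/2\ge2N/r^2\ge dN$.

At most $120\mu$ nodes are then alive. Since $p_\tau\le\min(1/2,8r)$, all their lines die within $\tau$ more steps with probability at least $(1-p_\tau)^{120\mu}\ge e^{-CN}$. Combining the three stages and using the monotonicity of $h$,
$$re^{-CN}\le P_1[S\ge dN,\ Z_t=0]=\sum_{m\ge dN}b_mh(m)\le Cr\,h(dN).\qquad\square$$

**LEMMA 4.5.** *If $r\ge1$ and $n\ge n_0$, then $\kappa\ge e^{-L/5}$ in step 3.*

PROOF. If $t=1$, then $\kappa=1/e$. Let $t\ge2$. While $\ell_j\ge1$, each step lowers $\ell_j$ by at least $1-\log2>1/4$. Hence $t\le2+4\ell_2$, and also $r\le\ell_2=\log(1+L)$. So $\mu=\delta L/r$ satisfies $t\le\mu\le L$ once $n_0$ is large.

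Lemma 4.3 with $s=t-1$ gives
$$P_1[\mu/2\le Z_{t-1}\le80\mu]\ge p:=\frac{e^{-40\delta L}}{80L}.$$
Since $E_1A=t\le L$, we have $P_1[A>2L/p]\le p/2$. There are at most $160L^2/p$ pairs $(a,z)$ with $a\le2L/p$ and $\mu/2\le z\le80\mu$. One of them therefore satisfies $P_1[A=a,Z_{t-1}=z]\ge p^2/(320L^2)$. Requiring $Z_t=0$ multiplies this by $e^{-z}\ge e^{-80\delta L}$. Thus $\kappa\ge cL^{-4}e^{-160\delta L}\ge e^{-L/5}$ for large $n_0$. □

#### 4.1.3 The Upper Bound

**LEMMA 4.6.** *The error of Algorithm 1 is at most $C(n^{-1/2}+\varepsilon)$.*

PROOF. The claim is trivial for $n<n_0$. If step 1 shortens the window, then $\ell_{t'}<e-1$, so the new value of $\varepsilon$ is at most $2/L$. This is at most $16$ times the old value. Two cases remain, and in both $K\ge1$ for large $n_0$.

*Deep window.* By (4), $E_Rg_{i+dj}=b_{i+dj}\pi_iQ_j(y^d)$. The target is $b_{i+dj}\pi_i(y^d)^j$. For $j\ge1$ we have $b_{i+dj}\le C(dj)^{-3/2}$, so Lemma 4.2 gives
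$$\Delta\le\frac{C}{K\sqrt d}\le\frac{Cr}{L}=C\varepsilon .$$
The terms with $j=0$ contribute at most $1/h(d)$ to $\Gamma$. For the others we use $\sum_{j\ge1}b_{i+dj}\le Cd^{-3/2}$ and get
$$\Gamma\le\frac1{h(d)}+C\,7^Kd^{-3/2}\sum_{m\le d(K+1)}U_m .$$
Take $\delta_1\le1/128$, so that Lemma 4.4 applies with $N=1$ and with $N=K+1$. The $U_m$ have disjoint supports, so by (4),
$$\sigma^2\le C+e^{CK}d^{-3}\sum_{m\le d(K+1)}m^{3/2}\le C+re^{C_1K}.$$
The constant $C_1$ does not depend on $\delta_1$. Take also $\delta_1\le1/(4C_1)$. Then
$$\frac{\sigma^2}n\le\frac Cn+\frac{re^{L/4}}n\le\frac Cn+\frac{r^2}{L^2}+\frac{L^2e^{L/2}}{n^2}\le\frac Cn+\varepsilon^2 .$$
Lemma 4.1 finishes this case.

*Shallow window.* Here $\varepsilon=\lambda\sqrt{\min(W,r)}/L\ge1/L$. The estimates $g_m$ with $m<a$ are unbiased. For the others, (4) gives $E_Rg_{a+j}=b_{a+j}\pi_a(R)Q_j(R/\Lambda)$, and the target is $b_{a+j}\pi_a(R)y(R)^j$.

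If $R\le\Lambda$, Lemma 4.2 bounds the total bias by $C\sqrt\Lambda/K\le C\varepsilon$.

If $R>\Lambda$, then $\Lambda=6r\ge6$. Put $x=R/\Lambda>1$. We have $y(R)\le e^{-R/2}$ for $R\ge6$, and $a\Lambda\ge z\Lambda\ge3\delta L$. Therefore
$$\pi_a(R)\le y(R)^a\le e^{-3\delta Lx/2},\qquad |Q_j(x)|\le(7x)^K\le e^{2Kx}\le e^{\delta Lx}.$$
The total bias is then at most $2e^{-\delta L/2}\le C\varepsilon$.

For the variance, note that $h(m)\ge h(a)\ge\kappa$ for $m<a$, because $b_ah(a)\ge\kappa$. Also $K/(z\Lambda)\le r/\Lambda\le e^\lambda$, so $k!/(z\Lambda)^k\le e^{\lambda K}$ for $k\le K$. By Lemmas 4.2 and 4.5,
$$\Gamma\le\frac{1+7^Ke^{\lambda K}}\kappa\le\frac{2e^{3\lambda K}}\kappa\le2e^{L/4}.$$
Thus $\sigma/\sqrt n\le Cn^{-1/4}\le C\varepsilon$, and Lemma 4.1 applies. □

### 4.2 Limits on Every Forecaster

We now build two populations that the data cannot tell apart but whose viral fractions differ by $c\varepsilon$.

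**LEMMA 4.7.** *There is an absolute constant $c_0\in(0,1/8]$ such that $\sum_x|P_\zeta(x)|\le n+1$ whenever $|\zeta-1|\le\rho:=c_0r$.*

PROOF. By (2), the sum equals $M_t$, where $M_0=1$ and $M_{j+1}=\exp(|\zeta|M_j-\operatorname{Re}\zeta)\ge1$. Since $|\zeta|\le(|\zeta|^2+1)/2$, we have $|\zeta|-\operatorname{Re}\zeta\le\eta:=\min(\rho^2/2,2\rho)$. Hence
$$M_{j+1}\le\exp\big((1+\rho)(M_j-1)+\eta\big).$$
For $\theta\in(0,1)$ let $\Theta(u)=\log(1-\theta+\theta e^u)-\theta u$. We claim that $\theta$ can be chosen so that
$$\rho\theta u+\eta\le\Theta(u)\qquad\text{for all }u\ge r.\tag{6}$$
As $\Theta$ is convex and $\Theta(0)=0$, it suffices to check $u=r$.

- If $r\le16$, take $\theta=1/2$. Then $\Theta(r)=\log\cosh(r/2)\ge cr^2$, while the left side is at most $c_0r^2$. So (6) holds for small $c_0$.
- If $r>16$, take $\theta=1/(2+2r)$. Then $\Theta(r)\ge r-\log(2+2r)-1/2\ge r/2$, while the left side is at most $r/16+r/4$.

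Now suppose that $j<t$ and $M_j\le1+\theta u$ with $u=\ell_{t-j}$. This is true for $j=0$. By (6),
$$M_{j+1}\le e^{\theta u+\Theta(u)}=1+\theta(e^u-1)=1+\theta\ell_{t-j-1}.$$
Induction gives $M_t\le1+\theta n$. □

**LEMMA 4.8.** *Let $\beta>0$ and $\alpha=\min(1,\beta)$, and let $D\ge C_0\sqrt{\beta/\alpha}$ be an integer. There are distributions $G_0,G_1$ on $[1-\alpha,1+\beta]$ with the same first $D$ moments and with $v(G_1)-v(G_0)\ge c\sqrt{\alpha\beta}/D$.*

PROOF. The function $v(R)=P_R[S=\infty]$ vanishes on $[0,1]$. On $[1,\infty)$ it is the inverse of $x\mapsto-\log(1-x)/x=1+x/2+\cdots$. So it is smooth there, $v'(1+)=2$, and its first two derivatives decay exponentially.

Put $R(\varphi)=1-\alpha+(\alpha+\beta)\sin^2(\varphi/2)$. Then $R'^2\le2\beta R$ and $|R''|\le\beta$. Let $\varphi_0\in(0,\pi)$ solve $R(\varphi_0)=1$. Then $R'(\varphi_0)=\sqrt{\alpha\beta}$ and $\sin\varphi_0\ge\sqrt{\alpha/\beta}$. The second derivative of $v(R(\varphi))$, as a distribution on the circle, consists of two atoms of mass $2\sqrt{\alpha\beta}$ at $\pm\varphi_0$ and a function bounded by $C\beta$.

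Let
$$\Phi(\varphi)=\cos(2D\varphi)\Big(\frac{\sin(D\varphi/2)}{D\sin(\varphi/2)}\Big)^2 .$$
Its frequencies $k$ satisfy $D<|k|<3D$. Moreover $\Phi(0)=1$, $\|\Phi\|_1\le2\pi/D$ and $|\Phi(2\varphi_0)|\le\beta/(\alpha D^2)$. Bernstein's inequality in $L^1$ [3, Chapter 4] gives $\|\Phi''\|_1\le18\pi D$.

Let $\nu$ be the image of the signed measure $\Phi''(\varphi-\varphi_0)\,d\varphi$ under $R(\cdot)$. It annihilates every polynomial of degree at most $D$. Integrating by parts twice, we get for large $C_0$
$$\int v\,d\nu\ge2\sqrt{\alpha\beta}\Big(1-\frac\beta{\alpha D^2}\Big)-\frac{C\beta}D\ge\sqrt{\alpha\beta}.$$
The positive and negative parts of $\nu$ have equal mass, at most $9\pi D$. Normalize them to obtain $G_1$ and $G_0$. □

PROOF OF THEOREM 4.1. By Lemma 4.6 and $\mathcal E_v\le\mathcal E$, it remains to bound $\mathcal E_v$ from below. We use Le Cam's two-point bound: if the data under two populations are within total variation $1/2$, then $\mathcal E_v$ is at least a quarter of the gap between their viral fractions.

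First take two populations on $\{0,2\}$ that give the point $2$ mass $1/2\pm c/\sqrt n$. Their data are within total variation $1/2$ even if every $R$ is revealed. Hence $\mathcal E_v\ge cn^{-1/2}$. Since $\varepsilon\le1$, this settles $n=1$.

Now let $n\ge2$, so that $L\ge1$. Take $\rho$ from Lemma 4.7 and put
$$\beta=\min(W-1,\rho/e),\qquad D=\Big\lceil\frac{\max(3,C_0)\,L}{\log(\rho/\beta)}\Big\rceil .$$
We have $L/\log(\rho/\beta)\ge\max(1,\sqrt\beta)=\sqrt{\beta/\alpha}$. This is clear if $\beta=\rho/e$. Otherwise $\beta\ge1$ and $\sqrt\beta\log(\rho/\beta)\le\sqrt\rho\le L$. So Lemma 4.8 applies, and it gives two populations on $[0,W]$ with gap at least
$$\frac{c\sqrt{\alpha\beta}\,\log(\rho/\beta)}{L}.$$

This gap is at least $c\varepsilon$. If $\beta=\rho/e$, then $\sqrt{\alpha\beta}\ge c\min(r,\sqrt r)\ge c\,\psi_W(r)$. If $\beta=W-1$, then $r\ge W$, $\sqrt{\alpha\beta}\ge\sqrt{W/2}$ and $\log(\rho/\beta)\ge c\log(er/W)$.

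Finally, fix any set $\mathcal X$ of values of $X$. By Lemma 4.7 and Vitali's theorem, $\sum_{x\in\mathcal X}P_\zeta(x)$ is holomorphic and bounded by $n+1$ on $|\zeta-1|<\rho$. By Cauchy's estimates, on $|R-1|\le\beta$ it differs from its Taylor polynomial of degree $D$ by at most
$$(n+1)\sum_{k>D}(\beta/\rho)^k\le(n+1)(\beta/\rho)^D\le(n+1)^{-2}.$$
The Taylor polynomial has the same integral under $G_0$ and $G_1$. So the two laws of $X$ are within total variation $2(n+1)^{-2}\le1/(2n)$, and the two laws of the data are within $1/2$. Hence $\mathcal E_v\ge c\varepsilon$. □

### 4.3 Unbiased Forecasts

For Poisson arrivals, unbiased forecasts of the probability of an arrival remain usable up to twice the window [7]. For spreading cascades they fail at once.

**THEOREM 4.2.** *Let $n,t\ge1$ and $H>t$. No statistic of the data has finite variance when $G$ is the point mass at $1$ and is unbiased for $P_G[Z_H>0]$ whenever $G$ is a point mass in $[0,2]$.*

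PROOF. The probability $f_j(R)=P_R[Z_j=0]$ extends to an entire function through $f_0=0$ and $f_{j+1}(\zeta)=\exp(\zeta(f_j(\zeta)-1))$. Let $m_j(x)=\max_{|\zeta|=x}|f_j(\zeta)|$, and let $\exp_j$ be the $j$-fold exponential. We compare two bounds on the growth of $m_H$.

We have $m_1(x)=e^x$. Apply the Borel–Carathéodory inequality to $\zeta(f_j(\zeta)-1)$, which vanishes at $0$. For $x\ge4$ and $m_j(x)\ge2$ it gives
$$\log m_{j+1}(2x)\ge\tfrac x2\,(m_j(x)-1)\ge m_j(x).$$
Hence $m_H(2^{H-1}x)\ge\exp_H(x)\ge\exp_t(e^x)$ for $x\ge4$.

Suppose now that $T$ is unbiased for $f_H$ and $E_1T^2<\infty$. Let $\chi_t(\zeta)=\sum_x|P_\zeta(x)|^2/P_1(x)$. By Cauchy–Schwarz, the series $\sum T(x_1,\dots,x_n)\prod_iP_\zeta(x_i)$ is absolutely bounded by $(E_1T^2)^{1/2}\chi_t(\zeta)^{n/2}$. By (2), $\chi_0=1$ and
$$\chi_{j+1}=\exp(|\zeta|^2\chi_j-2\operatorname{Re}\zeta+1).$$
So the series defines an entire function, which must equal $f_H$.

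For $|\zeta|=x\ge1$ we have $1\le\chi_{j+1}\le\exp(4x^2\chi_j)$, and induction gives $8x^2\chi_j\le\exp_j(8x^2)$. Thus $m_H(x)\le(E_1T^2)^{1/2}\exp_t(8x^2)^{n/2}$. For large $x$ this contradicts the first bound. □

## 5. RESULTS

We now read off what Theorem 4.1 says in the main cases. Let $\bar\varepsilon=n^{-1/2}+\varepsilon$, and let $t_*=\min\{j:\ell_j\le1\}=\log^*n+O(1)$.

### 5.1 Short and Long Windows

**Scenario 1: a fixed window.** For fixed $t$, $\ell_t\sim\log^{(t)}n$. If $W$ is fixed and finite, the error is of order $\log^{(t+1)}n/\log n$, with constants depending on $W$. If $W\ge\ell_t$, it is of order $\sqrt{\log^{(t)}n}/\log n$.

In [17], the paradox arises because the largest cascade size grows with the data. In our model, with bias allowed, letting the bound $W$ grow with $n$ has only a limited effect. The error stops depending on $W$ once $W$ exceeds $\ell_t$, and it tends to zero however fast $W$ grows.

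**Scenario 2: a long window.** If $\ell_j\le1$, then $1/\ell_{j+1}-1/\ell_j$ lies in $[1/3,1/2]$. So for $n\ge2$, $t\ge t_*$ and every $W\ge2$,
$$\mathcal E\asymp\mathcal E_v\asymp\frac1{\sqrt n}+\frac1{(t-t_*+1)\log n}.$$
The parametric rate is reached after about $\sqrt n/\log n$ generations. Counting the cascades that are still alive needs about $\sqrt n$.

### 5.2 The Forecast Horizon

A critical cascade reaches generation $H$ with probability of order $1/H$. It exceeds size $k$ with probability of order $k^{-1/2}$. A forecast is informative about near-critical cascades only if its error is below these scales.

**COROLLARY 5.1.** *Under the assumptions of Theorem 4.1, all the probabilities $P_G[Z_H>0]$ and $P_G[S>k]$ can be forecast simultaneously with error $C\bar\varepsilon$. If $H\ge C/\bar\varepsilon$, the minimax error for $P_G[Z_H>0]$ is at least $c\bar\varepsilon$ and exceeds $P_1[Z_H>0]$. If $k\ge C/\bar\varepsilon^2$, the minimax error for $P_G[S>k]$ is at least $c\bar\varepsilon$ and exceeds $P_1[S>k]$.*

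PROOF. We have $P_G[Z_H=0]=\sum_mP_G[S=m]\,h_H(m)$. Since $h_H$ is nonincreasing with $h_H(1)=1$, summation by parts makes this a fixed average of the values $F_G(k)$, $k\le\infty$. Apply the same average to $\hat F$.

Conversely, $\pi_m\le e$ gives
$$0\le P_G[Z_H>0]-v(G)\le e\,p_H\le\frac{2e}H,\qquad 0\le P_G[S>k]-v(G)\le\frac C{\sqrt k}.$$
A forecast of either probability is therefore a forecast of $v(G)$ with this much added bias. Now use $\mathcal E_v\ge c\bar\varepsilon$. □

The horizon is thus of order $1/\bar\varepsilon$ generations, or $1/\bar\varepsilon^2$ infections. For $2\log^*n\le t\le\sqrt n/\log n$, these are $t\log n$ and $(t\log n)^2$.

For bounded reproduction numbers, the quantity $1/\varepsilon$ has a simple meaning: it is the order of the widest generation in a critical sample.

**COROLLARY 5.2.** *Fix $2\le W<\infty$ and let $t\le\sqrt n$. Among $n$ independent critical cascades, the largest value of $Z_t$ is of order $1/\varepsilon$ with probability tending to one as $n\to\infty$. The constants depend only on $W$.*

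PROOF. For fixed $W$, $1/\varepsilon$ is of order $L/\ell_{t+1}$. Markov's inequality and $E_1(1+\ell_t)^{Z_t}=n+1$ give $P_1[Z_t\ge3L/\ell_{t+1}]\le(n+1)^{-2}$. This proves the upper bound.

For the lower bound let $\mu=\delta L/\ell_{t+1}$. We have $\mu\ge t+1$ for large $n$. If $t<t_*$, this follows from $t_*\le3+4\ell_2$ and $\ell_{t+1}\le\ell_2$. If $t\ge t_*$, it follows from $1/\ell_{t+1}\ge(t+2-t_*)/3\ge(t+1)/(3t_*)$. Also $\mu\le CL\sqrt n$ by (3). Lemma 4.3 with $s=t$ now gives $nP_1[Z_t\ge\mu/2]\to\infty$. □

## 6. RELATED WORK

Ribeiro et al. [17] supply the problem, the use of mixtures for heterogeneous cascades, and the horizon $2T$ for unbiased forecasts of Poisson arrivals. Our model differs from the one in their theorem, so our results complement it. For Poisson arrivals, the threshold at twice the window goes back to Good and Toulmin [7]. Orlitsky, Suresh and Wu [15] show that biased estimators extend the horizon by a factor of order $\log n$, and Polyanskiy and Wu [16] study the minimax error by duality. Corollary 5.1 finds the same factor for spreading cascades with long windows. For fixed $t$, the horizon is shorter than $\log n$ by an unbounded factor, which we determine.

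The case $t=1$ is a Poisson mixture. There the scale $\log\log n/\log n$ appears in the work of Hengartner [8] and of Roueff and Rydén [18]. Miao et al. [12] give Wasserstein rates for the mixing distribution, including for large supports. We claim no novelty for the rates at $t=1$. For longer observations of each unit, Vinayak et al. [19] treat binomial mixtures and Fathallah [4] treats Poisson mixtures. In these works all units receive the same number of trials or the same exposure. In a cascade the number of observed reproductions is itself random, and its rare large values determine the rate.

Pairing polynomial approximation with moment matching is the method of Lepski, Nemirovski and Spokoiny [9], Cai and Low [1], and Wu and Yang [20]. We follow it. Lemma 4.8 is a version of Bernstein's lower bound for approximating $|x|$. Lemma 4.2 uses the known fact that a $j$-th power is close to a polynomial of degree about $\sqrt j$; see Newman and Rivlin [14]. The statistics $U_m$ and $V_k$ use Horvitz–Thompson weighting. The parts specific to cascades are the depth-uniform estimates in Lemmas 4.3 and 4.7 and the two constructions in Algorithm 1.

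The scale $\log n/\log^{(t+1)}n$ is known in random graph theory. For fixed $t$, it is the size of the largest ball of radius $t$ in a sparse random graph (Garapaty et al. [6]; Frieze and Raut [5]). Corollary 5.2 shows that the same scale governs the forecasting error.

Finally, Murai et al. [13] estimate a single offspring distribution from a sampled tree, and Cheng et al. [2] study empirically whether individual cascades can be predicted. We know of no earlier minimax bound for forecasting a heterogeneous population of branching processes from $t\ge2$ generations.

## 7. CONCLUSIONS

For Galton–Watson cascades with Poisson offspring and an unknown distribution of reproduction numbers, we found the minimax error of forecasting final sizes and the viral fraction, for every sample size, every window and every bound $W\ge2$. Each early generation adds one iteration to the logarithm in the error. After about $\log^*n$ generations, each further one adds order $\log n$ to the forecast horizon, until sampling noise takes over. The lower bound also holds in any larger model that contains these cascades. The upper bound uses the Poisson form of the offspring law, and we leave other offspring families open.
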